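# A frequency criterion for the accelerated modulus-based matrix splitting iteration method, with Lipschitz and skew-part bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the accelerated modulus-based matrix splitting iteration method for the complementarity problem with mapping $Az+\Psi(z)$, splittings $A=M_1-N_1=M_2-N_2$ and parameter matrix $\Omega$. We prove global linear convergence under a criterion that is strictly weaker than the condition of Huang and Ma in the Euclidean norm. The criterion yields explicit bounds when $A$ and $T=\Omega+M_1-M_2$ are positive definite and $W=M_1+N_2$ is a positive diagonal matrix. For $\Omega\le W$, we bound the admissible Lipschitz constant of $\Psi$. This bound is sharp in the worst case if the skew part of $A$ is no larger in norm than that of $T$. For symmetric $A$ and $\Omega=\sigma W$ with $\sigma>1$, we treat gradients $\Psi$ of convex functions under a condition that does not involve the smallest eigenvalue of $A$. For constant $\Psi$ and $3\le\sigma\le7$, we find the exact worst-case threshold for the skew part of $T$.

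**Keywords** Nonlinear complementarity problems · Modulus-based method · Matrix splitting · Zames–Falb multipliers · Convergence analysis

**Mathematics Subject Classification** 90C33 · 65F10 · 65K15

## 1 Introduction

Given $A\in R^{n\times n}$ and a Lipschitz continuous mapping $\Psi:R^n\to R^n$, we seek $z\in R^n$ such that

$$z\ge0,\qquad w=F(z):=Az+\Psi(z)\ge0,\qquad z^Tw=0.\tag{1.1}$$

For constant $\Psi$ this is the linear complementarity problem, which arises in contact and free boundary computations. Projected splitting methods for symmetric linear problems were analyzed by Cryer (1971) and Mangasarian (1977).

Bai (2010) introduced the modulus-based matrix splitting methods, and Zheng and Yin (2013) accelerated them with a second splitting. Li and Yin (2017) and Huang and Ma (2018) extended the accelerated method to nonlinear problems with positive definite or $H_+$-matrices. Mezzadri (2019) identified some projected methods with accelerated modulus-based methods having a special parameter matrix. For recent developments, see Sengar et al. (2026) and the review by Kumar et al. (2026).

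Let $\ell$ be a Lipschitz constant of $\Psi$ and $G=(\Omega+M_1)^{-1}$. For positive definite $A$ and $M_1$, Theorem 3.1 of Huang and Ma (2018) gives convergence if

$$\varrho:=2(\xi_1+\xi_2+\xi_4)+\xi_3<1,\tag{1.2}$$

where $\xi_1=\|GN_1\|$, $\xi_2=\|GN_2\|$, $\xi_3=\|G(\Omega-M_1)\|$ and $\xi_4=\ell\|G\|$. Like the other conditions for general $\Omega$ known to us, it comes from estimating the error of a single step. It can fail for the Gauss–Seidel splitting of a $3\times3$ symmetric positive definite matrix, even when $\ell=0$.

We estimate whole trajectories instead, using tools from control theory: the multipliers of Zames and Falb (1968) and the integral quadratic constraints and continuation idea of Megretski and Rantzer (1997). Lessard et al. (2016) applied these tools to optimization algorithms, and Vahedi Noori et al. (2026) developed them for the positive-part nonlinearity. Seiler and Carrasco (2020) used periodic orbits to show that multiplier bounds can be attained. Our contribution is the resulting theory for the accelerated method, in particular the explicit bounds and the matching counterexamples.

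The paper is arranged as follows. Section 2 recalls the method. Section 3 proves the general criterion, shows that it contains (1.2) in the Euclidean norm, and derives the Lipschitz bound. Section 4 treats symmetric matrices with large parameters. Section 5 gives examples and Sect. 6 concludes.

## 2 Accelerated modulus-based matrix splitting iteration method

We begin with notation and two known lemmas. From now on, $\|\cdot\|$ is the Euclidean or spectral norm, also in (1.2). The superscript $H$ denotes the conjugate transpose, and $\mathbf 1=(1,\dots,1)^T$. A real matrix $X$ has symmetric part $(X+X^T)/2$ and skew part $(X-X^T)/2$. It is *positive definite* if its symmetric part is. A pair $(z,w)$ is *complementary* if $z,w\ge0$ and $z^Tw=0$.

**Lemma 2.1** (Facchinei and Pang 2003, Theorem 2.3.3) *A complementarity problem with a continuous, strongly monotone mapping has exactly one solution.*

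**Lemma 2.2** (Nesterov 2004, Theorem 2.1.5) *If $\varphi:R^n\to R$ is convex and $\nabla\varphi$ is $\ell_1$-Lipschitz, then for all $y,z$,*

$$\ell_1[\varphi(y)-\varphi(z)-\nabla\varphi(z)^T(y-z)]\ge\tfrac12\|\nabla\varphi(y)-\nabla\varphi(z)\|^2 .$$

*In particular, $\ell_1(y-z)^T(\nabla\varphi(y)-\nabla\varphi(z))\ge\|\nabla\varphi(y)-\nabla\varphi(z)\|^2$.*

**Algorithm 2.1** (Huang and Ma 2018) Choose splittings $A=M_1-N_1=M_2-N_2$, a positive diagonal matrix $\Omega$, a number $\gamma>0$ and $x^0\in R^n$. For $k=0,1,\dots$, put $z^k=(|x^k|+x^k)/\gamma$ and determine $x^{k+1}$ from

$$(M_1+\Omega)x^{k+1}=N_1x^k+(\Omega-M_2)|x^k|+N_2|x^{k+1}|-\gamma\Psi(z^k).\tag{2.1}$$

We call the algorithm *globally convergent* if it is well defined, (1.1) has a unique solution $(z^*,w^*)$, and there are $C>0$ and $\rho_0\in(0,1)$ such that

$$\|x^k-x^*\|\le C\rho_0^k\|x^0-x^*\|,\qquad x^*=\tfrac\gamma2(z^*-\Omega^{-1}w^*),$$

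for all $x^0$ and $k$. Then $z^k\to z^*$ R-linearly.

Define

$$T=\Omega+M_1-M_2,\qquad W=M_1+N_2,\qquad P=\tfrac12(A+T),\qquad Q=\tfrac12(I+W\Omega^{-1}).$$

Write $A=D-L-U$ with $D$ diagonal, $L$ strictly lower triangular and $U$ strictly upper triangular. The accelerated modulus-based SOR (AMSOR) method has $M_1=D/\alpha-L$ and $M_2=D-U$ with $\alpha>0$, so that

$$W=D/\alpha,\qquad T=\Omega+(1/\alpha-1)D+U-L.\tag{2.2}$$

The case $\alpha=1$ is the Gauss–Seidel (AMGS) method.

**Lemma 2.3** *With $w^k=\Omega(|x^k|-x^k)/\gamma$, the map $x^k\mapsto(z^k,w^k)$ is a bijection onto the complementary pairs, and (2.1) is equivalent to*

$$P(z^{k+1}-z^k)+F(z^k)=w^k+Q(w^{k+1}-w^k).\tag{2.3}$$

*Proof* We have $x=\frac\gamma2(z-\Omega^{-1}w)$ and $|x|=\frac\gamma2(z+\Omega^{-1}w)$. Substitute these in (2.1) and use

$$M_1+\Omega-N_2=2P,\qquad N_1+\Omega-M_2=2P-2A,\qquad M_2+N_1=W.\qquad\square$$

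A *multiplier* is a finite sum

$$m(\zeta)=m_0+\sum_{j\in Z\setminus\{0\}}m_j(1-\zeta^j),\qquad m_0,m_j\ge0 .$$

A *diagonal multiplier* $\Lambda(\zeta)$ is a diagonal matrix whose diagonal entries are multipliers. For a finitely supported sequence $\{v^k\}_{k\in Z}$, put $\hat v=\sum_kv^k\zeta^{-k}$, where $\zeta=e^{it}$. The next lemma is the Zames–Falb inequality in the form that we need.

**Lemma 2.4** *Let $(z^k,w^k)$, $k\in Z$, be complementary pairs, all but finitely many equal to $(z^*,w^*)$. Let $\varphi$ be as in Lemma 2.2. Put $e^k=z^k-z^*$, $u^k=w^k-w^*$ and $p^k=\nabla\varphi(z^k)-\nabla\varphi(z^*)$. For every diagonal multiplier $\Lambda$ and every multiplier $m$,*

$$\int_{-\pi}^{\pi}\operatorname{Re}(\hat e^H\Lambda\hat u)\,dt\le0,\qquad\int_{-\pi}^{\pi}\operatorname{Re}[m\,(\ell_1\hat e-\hat p)^H\hat p]\,dt\ge0 .$$

*Proof* We apply Parseval's identity to each term of the multipliers. For the constant terms, $e_i^ku_i^k=-z_i^kw_i^*-z_i^*w_i^k\le0$, and $(\ell_1e^k-p^k)^Tp^k\ge0$ by Lemma 2.2.

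For the term $1-\zeta^j$, note that $\sum_k(z^k-z^{k-j})=0$. Hence

$$\sum_k(e_i^k-e_i^{k-j})u_i^k=-\sum_kz_i^{k-j}w_i^k\le0 .$$

Similarly, by Lemma 2.2,

$$\begin{aligned}\sum_k[\ell_1(e^k-e^{k-j})-(p^k-p^{k-j})]^Tp^k&=\sum_k\Big[\ell_1(z^k-z^{k-j})^T\nabla\varphi(z^k)-\tfrac12\|p^k-p^{k-j}\|^2\Big]\\&\ge\ell_1\sum_k[\varphi(z^k)-\varphi(z^{k-j})]=0.\qquad\square\end{aligned}$$

## 3 Convergence analysis for the case of positive definite matrices

Write $\Psi=\nabla\varphi+\Phi$, where $\varphi$ is convex, $\nabla\varphi$ is $\ell_1$-Lipschitz and $\Phi$ is $\ell_2$-Lipschitz. This is no restriction, since $\varphi=0$ is allowed.

We consider vectors $v=(e,u,p,h)\in C^{4n}$, with the convention that $p=0$ if $\ell_1=0$ and $h=0$ if $\ell_2=0$. Given a diagonal multiplier $\Lambda$, a multiplier $m$ and $\tau\ge0$, set

$$R_\zeta v=[A+(\zeta-1)P]e+p+h-[I+(\zeta-1)Q]u,$$

$$\mathcal F_\zeta(v)=\operatorname{Re}[e^H\Lambda(\zeta)u]-\operatorname{Re}[m(\zeta)(\ell_1e-p)^Hp]-\tau(\ell_2^2\|e\|^2-\|h\|^2).$$

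**Theorem 3.1** *Algorithm 2.1 is globally convergent if the following conditions hold.*

*(C1) The map $x\mapsto(M_1+\Omega)x-N_2|x|$ is a bijection of $R^n$.*

*(C2) $Q$ is nonsingular and $\rho(I-Q^{-1})<1$.*

*(C3) For some $\Lambda,m,\tau$, we have $\mathcal F_\zeta(v)>0$ whenever $|\zeta|=1$, $R_\zeta v=0$ and $v\ne0$.*

*Proof* The inverse of the map in (C1) is linear on each of finitely many closed convex cones that cover $R^n$. It is therefore Lipschitz, and $x^{k+1}=f(x^k)$ with $f$ Lipschitz.

On the compact set $\{(\zeta,v):|\zeta|=\|v\|=1,\ \mathcal F_\zeta(v)\le0\}$ we have $R_\zeta v\neq0$. Hence there are $c_0,C_0>0$ with

$$\mathcal F_\zeta(v)+C_0\|R_\zeta v\|^2\ge c_0\|v\|^2\qquad\text{for all }v\text{ and }|\zeta|=1.\tag{3.1}$$

*Step 1: existence and uniqueness.* Let $e,u,p,h$ be the increments of $z,F,\nabla\varphi,\Phi$ between any two points. Then $R_1v=0$, so (3.1) and Lemma 2.2 give $e^T\Lambda(1)u\ge c_0\|e\|^2$. Thus $\Lambda(1)F$ is strongly monotone. Taking coordinate vectors for $e$ shows that the nonnegative diagonal entries of $\Lambda(1)$ are positive. So $F$ and $\Lambda(1)F$ define the same complementarity problem, and Lemma 2.1 applies.

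*Step 2: bounded trajectories converge.* Fix $N\ge1$. For $0\le k\le N$, let $v^k=(e^k,u^k,p^k,h^k)$, with $e^k,u^k,p^k$ as in Lemma 2.4 and $h^k=\Phi(z^k)-\Phi(z^*)$. Put $v^k=0$ for all other integers $k$. Lemma 2.4 and $\|h^k\|\le\ell_2\|e^k\|$ give $\int\mathcal F_\zeta(\hat v)\,dt\le0$.

By (2.3), $R_\zeta\hat v$ is the transform of a sequence supported on $\{-1,N\}$. Its two terms are $O(\|v^0\|)$ and $O(\|v^N\|)$. Also $\|v^k\|^2$ lies between fixed positive multiples of $d_k:=\|x^k-x^*\|^2$. Integrating (3.1) therefore gives

$$\sum_{k=0}^Nd_k\le C_1(d_0+d_N),$$

where $C_1>1$ is independent of $N$ and $x^0$.

If the trajectory is bounded, the series converges. Then $d_N\to0$, and $\sum_{k\ge0}d_k\le C_1d_0$. Starting instead from $x^j$, we see that the tails $s_j=\sum_{k\ge j}d_k$ satisfy $s_j\le C_1(s_j-s_{j+1})$. Consequently,

$$d_k\le C_1(1-1/C_1)^kd_0 .\tag{3.2}$$

*Step 3: an auxiliary problem.* Add the constant $\mathbf 1-F(0)$ to $\Phi$. This does not affect (C1)–(C3). The new problem has the solution $(0,\mathbf 1)$, and its iteration map $f_0$ has the fixed point $\bar x=-\frac\gamma2\Omega^{-1}\mathbf 1<0$. Near $\bar x$, both $x$ and $f_0(x)$ are negative, and (2.3) reads

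$$f_0(x)-\bar x=\Omega^{-1}(I-Q^{-1})\Omega(x-\bar x).$$

By (C2), the basin of attraction of $\bar x$ is nonempty and open. Estimate (3.2) for $f_0$ holds on the basin, and hence on its closure by continuity. So the basin is also closed, and it equals $R^n$. By (3.2), some iterate of $f_0$ satisfies $\|f_0^J(x)-\bar x\|\le\frac12\|x-\bar x\|$ for all $x$.

*Step 4: all trajectories are bounded.* The difference $f-f_0$ is bounded, because the inverse in (C1) is Lipschitz. Since $f_0$ is Lipschitz, $f^J-f_0^J$ is bounded too. Thus

$$\|f^J(x)-\bar x\|\le\tfrac12\|x-\bar x\|+C_2$$

for all $x$. Every trajectory of $f$ is therefore bounded, and Step 2 completes the proof. □

**Remark 3.1** If (C3) holds with $\ell_2=0$, it holds for all sufficiently small $\ell_2$. Indeed, take $\tau=0$, let $h$ be free, and derive (3.1) with $(R_\zeta v,h)$ in place of $R_\zeta v$. Then (C3) holds with $\tau=C_0$ whenever $\ell_2^2<c_0/C_0$.

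We next show that the criterion contains the theorem of Huang and Ma in the Euclidean norm. Examples 5.1 and 5.2 show that the containment is strict.

**Theorem 3.2** *Condition (1.2) implies (C1)–(C3) with $\varphi=0$, $\ell_1=0$ and $\ell_2=\ell$.*

*Proof* Since $\xi_2<1$, the contraction principle gives (C1). On the negative orthant the map in (C1) is $2Q\Omega x$, so $Q$ is nonsingular.

Put $y_\pm=e\pm\Omega^{-1}u$. For any complex $\zeta$, the equation $R_\zeta v=0$ is equivalent to

$$\zeta y_-=GN_1y_-+G[\Omega-M_1+N_1+(\zeta-1)N_2]y_+-2Gh.\tag{3.3}$$

Suppose that $(I-Q^{-1})u=\zeta u$ with $|\zeta|\ge1$. Then (3.3) holds with $e=h=0$ and $y_+=-y_-$, so

$$|\zeta|\|y_-\|\le[\xi_3+(1+|\zeta|)\xi_2]\|y_-\|\le|\zeta|\varrho\|y_-\|.$$

Hence $u=0$, which proves (C2).

Now let $|\zeta|=1$, $R_\zeta v=0$ and $\beta=\xi_1+2\xi_2+\xi_3$. If $\ell=0$, omit the terms containing $\xi_4$ below. Since $\xi_1+\beta+2\xi_4=\varrho$, (3.3) and the Cauchy–Schwarz inequality give

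$$\|y_-\|^2\le\varrho V,\qquad V:=\xi_1\|y_-\|^2+\beta\|y_+\|^2+2\xi_4\|h\|^2/\ell^2 .$$

Together with $2\|e\|^2\le\|y_-\|^2+\|y_+\|^2$, this yields

$$(1-\xi_1-\xi_4)(\|y_+\|^2-\|y_-\|^2)+2\xi_4(\|h\|^2/\ell^2-\|e\|^2)\ge(1-\varrho)(V+\|y_+\|^2).$$

The left side is $\mathcal F_\zeta(v)$ for $\Lambda=4(1-\xi_1-\xi_4)\Omega^{-1}$ and $\tau=2\xi_4/\ell^2$, with $\tau=0$ if $\ell=0$. If the right side vanishes, then $y_\pm=0$, and $R_\zeta v=0$ gives $v=0$. □

**Lemma 3.1** *If $A$ and $T$ are positive definite and $W$ is a positive diagonal matrix, then (C1) and (C2) hold.*

*Proof* The matrix $Q$ is diagonal with entries greater than $1/2$, which gives (C2). The map in (C1) equals $\gamma(Pz-Qw)$. Inverting it is a linear complementarity problem with the positive definite matrix $P$, so Lemma 2.1 gives (C1). □

We now obtain an explicit bound. It requires neither symmetry of $A$ nor any structure of $\Psi$.

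**Theorem 3.3** *Let $A$ and $T$ be positive definite, and let $W$ be diagonal with $W\ge\Omega$. Let $\lambda,\eta$ be the smallest eigenvalues of the symmetric parts of $A,T$, and let $a,b$ be the norms of their skew parts. Algorithm 2.1 is globally convergent for every $\ell$-Lipschitz $\Psi$ with*

$$\ell<\ell^*:=\frac12\Big[\sqrt{(\lambda+\eta)^2+\max(b-a,0)^2}-\sqrt{(\lambda-\eta)^2+(a+b)^2}\Big].\tag{3.4}$$

*For all $\lambda,\eta>0$ and $0\le a\le b$ with $\ell^*>0$, there are data with these four values for which the conclusion fails at $\ell=\ell^*$.*

*Proof* Assume $\ell^*>0$ and let

$$\Gamma=\begin{pmatrix}\lambda&-b\\-a&\eta\end{pmatrix}.$$

We first find $X=\operatorname{diag}(x_1,x_2)$ with $0<x_1\le x_2$ such that

$$Z:=X\Gamma+\Gamma^TX-X^2-(\ell^*)^2I$$

is positive semidefinite. If $a\ge b$, then $\ell^*$ is the smallest eigenvalue of the symmetric part of $\Gamma$, and $X=\ell^*I$ works.

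Let $a<b$. Then $\ell^*>0$ means $\det\Gamma>0$, and $\ell^*$ is the smallest singular value of $\Gamma$. We have $\Gamma^{-1}\ge0$, and $(\Gamma^T\Gamma)^{-1}$ has positive entries. Its Perron vector $y>0$ satisfies

$$\Gamma^T\Gamma y=(\ell^*)^2y,\qquad\Gamma y=(\ell^*)^2\Gamma^{-T}y>0 .$$

Define $X$ by $Xy=\Gamma y$. Since $Z=\Gamma^T\Gamma-(\ell^*)^2I-(\Gamma-X)^T(\Gamma-X)$, we get $Zy=0$. A symmetric $2\times2$ matrix with nonpositive off-diagonal entries and a positive null vector is positive semidefinite.

The orthogonal polar factor of $\Gamma$ is the rotation through $\vartheta=\arctan\frac{b-a}{\lambda+\eta}>0$. It maps $\ell^*y$ to $\Gamma y$. Therefore

$$y_1y_2(x_2-x_1)=y_1(\Gamma y)_2-y_2(\Gamma y)_1=\ell^*\|y\|^2\sin\vartheta>0,$$

and $X$ has the required properties.

Next put $c=\cos(t/2)$, $s=\sin(t/2)$ and

$$\mu=e^{-it/2}(x_1c-ix_2s)=x_1\bar\zeta+\tfrac12(x_2-x_1)(\bar\zeta-1).$$

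Since $Q$ is diagonal and $Q\ge I$, the matrix

$$\begin{aligned}\Lambda&:=\mu[I+(\zeta-1)Q]\\&=x_1[I+(1-\bar\zeta)(Q-I)]+\tfrac12(x_2-x_1)[(1-\zeta)Q+(1-\bar\zeta)(Q-I)]\end{aligned}$$

is a diagonal multiplier. Take $\varphi=0$, $\ell_1=0$, $\ell_2=\ell$ and $\tau=1/2$. As $A+(\zeta-1)P=e^{it/2}(cA+isT)$, the equation $R_\zeta v=0$ gives

$$\Lambda u=[x_1c^2A+x_2s^2T+ics(x_1T-x_2A)]e+\mu h .$$

For the unit vector $d=(|c|,|s|)^T$, it follows that

$$\operatorname{Re}(e^H\Lambda u)\ge(d^TX\Gamma d)\|e\|^2+\operatorname{Re}(\mu e^Hh),\qquad|\mu|^2=d^TX^2d .$$

Completing the square, we obtain

$$2\mathcal F_\zeta(v)\ge[d^TZd+(\ell^*)^2-\ell^2]\|e\|^2+\|h+\bar\mu e\|^2 .$$

This is positive unless $e=h=0$. In that case $u=0$ as well, since (C2) holds by Lemma 3.1. Thus Theorem 3.1 applies.

For sharpness, identify $R^2$ with the complex plane. Let $A$ and $T$ be multiplication by $\lambda+ia$ and $\eta-ib$. These data are realized by $M_1=P$ and $M_2=A+\Omega-P$, with $\Omega$ a large multiple of $I$, and then $W=\Omega$.

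Here $\ell^*=|P|-|P-A|$, with complex moduli. So there is a complex $\psi$ with $|\psi|=\ell^*$ and $|P-A-\psi|=|P|$. Let $\Psi(z)=\psi(z-\mathbf 1)-A\mathbf 1$. Near the solution $z=\mathbf 1$, (2.3) multiplies the error by $(P-A-\psi)/P$, which has modulus one. The error does not tend to zero. □

**Remark 3.2** For symmetric $A$ we have $a=0$, so (3.4) is always positive and sharp. If $T$ is symmetric too, it reads $\ell<\min(\lambda,\eta)$.

## 4 Convergence analysis for the case of large parameters

In Sect. 4.1 we make the following assumption.

**(S)** $A$ is symmetric positive definite, $T$ is positive definite, $W$ is a positive diagonal matrix, and $\Omega=\sigma W$ with $\sigma>1$.

Let $E$ and $K$ be the symmetric and skew parts of $T$, and put

$$\eta=\lambda_{\min}(E),\qquad\kappa=\rho(E^{-1}K),\qquad r=\frac{\sigma-1}{\sigma+1},$$

$$\kappa_-(\sigma)=\frac{2\sqrt\sigma}{\sigma-1}=\frac{\sqrt{1-r^2}}r,\qquad\kappa_+(\sigma)=\frac{\sigma+3}{\sqrt3(\sigma-1)}=\frac{2-r}{\sqrt3\,r}.$$

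Then $Q=I/(1+r)$. Moreover, $e^HKe$ is purely imaginary, with modulus at most $\kappa\,e^HEe$.

### 4.1 Convergence analysis

**Lemma 4.1** *Assume (S) and $\ell_2=0$. If some $\Lambda,m$ satisfy the inequality in (C3) for every $\zeta\ne1$ on the unit circle, then (C1)–(C3) hold.*

*Proof* By Lemma 3.1, only (C3) remains. The kernel of $R_\zeta$ is parametrized by $(e,p)$, continuously in $\zeta$. In particular, $\mathcal F_1$ is semidefinite on $\ker R_1$.

Add $\varepsilon I$ to $\Lambda$ and, if $\ell_1>0$, add $\varepsilon/\ell_1$ to $m$. This adds $\varepsilon$ times a form that equals $e^HAe+\|p\|^2/\ell_1$ at $\zeta=1$, the last term being absent if $\ell_1=0$. The added form is positive definite on an open arc around $1$. Outside this arc, the original form is uniformly positive definite. Thus (C3) holds for small $\varepsilon>0$. □

We shall use multipliers $\Lambda=(1-\zeta)\chi(\zeta)I$. Put $Y=(1+r\zeta)\chi(\zeta)$ and $\delta=1-\cos t$. For $R_\zeta v=0$ and $h=0$,

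$$\Lambda u=\frac{(1+r)Y}{|1+r\zeta|^2}\big[(-i\sin t\,A+\delta T)e+(\bar\zeta-1)p\big],\tag{4.1}$$

and

$$\operatorname{Re}\big[Ye^H(-i\sin t\,A+\delta T)e\big]\ge\sin t\,(\operatorname{Im}Y)\,e^HAe+\delta(\operatorname{Re}Y-\kappa|\operatorname{Im}Y|)\,e^HEe.\tag{4.2}$$

**Theorem 4.1** *Assume (S). Let $\Psi$ be an $\ell$-Lipschitz gradient of a convex function, where*

$$\ell<(1-r^2)\eta,\qquad\ell\le(1+r)\big(1-r\sqrt{1+\kappa^2}\big)\eta.\tag{4.3}$$

*Then (C1)–(C3) hold, and Algorithm 2.1 is globally convergent.*

*Proof* Take $\ell_1=\ell$, $\ell_2=0$, $\chi=1$ and $m=(1-\zeta)/\ell$. If $\ell=0$, omit $m$ and all terms containing $p$. By (4.1), the terms of $\mathcal F_\zeta$ that contain $p$ are

$$\frac\delta\ell\|p\|^2-2\delta\operatorname{Re}\frac{e^Hp}{1+r\bar\zeta}=\frac\delta\ell\Big\|p-\frac{\ell e}{1+r\zeta}\Big\|^2-\frac{\delta\ell\|e\|^2}{|1+r\zeta|^2}.$$

By (4.2), $\mathcal F_\zeta(v)$ is at least the first term on the right plus

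$$\frac{(1+r)r\sin^2t\;e^HAe+\delta\big[(1+r)(1+r\cos t-\kappa r|\sin t|)e^HEe-\ell\|e\|^2\big]}{|1+r\zeta|^2}.$$

The bracket is nonnegative by the second inequality in (4.3). Let $e\ne0$. For $\zeta\ne\pm1$, the term containing $A$ is positive. For $\zeta=-1$, the bracket is positive by the first inequality in (4.3). If $e=0$, $p\neq0$ and $\zeta\ne1$, the completed square is positive. Now apply Lemma 4.1 and Theorem 3.1. □

For $3<\sigma\le7$, a longer multiplier admits a larger skew part.

**Theorem 4.2** *Assume (S) and one of the following conditions:*

1. *$\kappa\le\kappa_-(\sigma)$;*
2. *$3\le\sigma\le7$ and $\kappa\le\kappa_+(\sigma)$.*

*Then there is $\ell_0>0$, depending on the matrices, such that Algorithm 2.1 is globally convergent for every $\ell_0$-Lipschitz $\Psi$. In particular, this holds for every constant $\Psi$.*

*Proof* By Remark 3.1, it suffices to verify (C1)–(C3) for $\ell_1=\ell_2=0$. Case 1 is Theorem 4.1 with $\ell=0$.

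In case 2 we have $1/2\le r\le3/4$. Put

$$d=1-r+r^2,\qquad\nu=\frac{r(2r-1)}{3d}\in[0,r),\qquad\chi=1-\nu(1+\bar\zeta+\bar\zeta^2).$$

Then $(1-\zeta)\chi=(1-\nu)(1-\zeta)+\nu(1-\zeta^{-2})$ is a multiplier, and

$$Y=1+r\zeta-\nu(1+2\cos t)(\bar\zeta+r).$$

Hence $\sin t\,\operatorname{Im}Y\ge(r-\nu)\sin^2t$ and $Y(-1)=(1-r)(1-\nu)>0$. By (4.2), Lemma 4.1 and conjugation, it remains to prove that $\operatorname{Re}Y\ge\kappa_+\operatorname{Im}Y$ for $0\le t\le\pi$.

Write $t=2\pi/3+2x$. By continuity we may assume $x\ne0$, and we put $y=\sqrt3\cot x$. The addition formulas give

$$1+r\cos t-\kappa_+r\sin t=2\sin^2x\,\Big(1-\frac{2r-1}3y\Big),\qquad1+2\cos t=2\sin^2x\,(1-y),$$

$$r+\cos t+\kappa_+\sin t=\frac1r\Big[d-\frac{6(1-r)+2(1+r)y}{3+y^2}\Big].$$

The quantity $\operatorname{Re}Y-\kappa_+\operatorname{Im}Y$ is the first expression minus $\nu$ times the product of the other two. It therefore equals

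$$\frac{4\sin^2x}{3d(3+y^2)}\Big\{(2-r)d(3+y^2)+(2r-1)\big[3(1-r)+2(2r-1)y-(1+r)y^2\big]\Big\}.$$

For $1/2\le r\le3/4$,

$$(2-r)d=1+(1-r)^3\ge1,\qquad2(2r-1)^2\le\tfrac12,\qquad(2r-1)(1+r)\le\tfrac78 .$$

The expression in braces is thus at least $3-|y|/2+y^2/8>0$. □

### 4.2 The skew-part threshold of the AMSOR method

Let $A$ be symmetric positive definite and $\Omega=\theta D$. By (2.2), the AMSOR method has

$$\sigma=\alpha\theta,\qquad E=(\theta+1/\alpha-1)D,\qquad K=U-L .$$

We show that $\kappa_+$ cannot be increased, even within this family.

**Theorem 4.3** *Let $\alpha,\theta>0$ satisfy $\sigma=\alpha\theta>1$ and $\eta=\theta+1/\alpha-1>0$, and let $\bar\kappa>\kappa_+(\sigma)$. There are a symmetric positive definite matrix $A$ with $D=I$ and $\kappa<\bar\kappa$, and a constant $\Psi$, for which the AMSOR method has a trajectory $\{z^k\}$ of exact period three.*

*Proof* *Step 1: a condition for a cycle.* All congruences are modulo 3. Let $n\equiv1$, and let $A$ be the circulant matrix with first column $(1,a_1,\dots,a_{n-1})^T$, where $a_l=a_{n-l}$. Put

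$$S_j=\sum_{1\le l<n,\ l\equiv j}a_l .$$

The substitution $l\mapsto n-l$ shows that $S_0=S_1$. Suppose that

$$S_2-S_0=\frac12+\frac{\eta(2-r)}{2r}.\tag{4.4}$$

Take $\Psi=q\mathbf 1$ with $q=(\eta-1)/2-S_0$. Define complementary pairs by

$$z_i^k=\begin{cases}1,&i+k\equiv0,\\0,&\text{otherwise},\end{cases}\qquad w_i^k=\begin{cases}(1+r)\eta/r,&i+k\equiv2,\\0,&\text{otherwise}.\end{cases}$$

Row $i$ of (2.3) is

$$\frac{1+\eta}2z_i^{k+1}+\frac{1-\eta}2z_i^k+\sum_{j<i}a_{i-j}z_j^{k+1}+\sum_{j>i}a_{n+i-j}z_j^k+q=\frac{w_i^{k+1}+rw_i^k}{1+r}.$$

Since $n\equiv1$, the two sums add up to $S_{i+k+1}$. For $i+k+1\equiv0,1,2$, the row becomes, respectively,

$$\tfrac{1+\eta}2+S_0+q=\eta,\qquad\tfrac{1-\eta}2+S_1+q=0,\qquad S_2+q=\eta/r .$$

All three equations hold. By Lemma 2.3, these pairs form a trajectory.

*Step 2: a polynomial.* Let $\omega=e^{2\pi i/3}$ and $\mathcal S=\{s:\operatorname{Re}s>0,\ |\operatorname{Im}s|<\eta\bar\kappa\}$. We construct a real polynomial $g(\zeta)=1+2\sum_{l=1}^Nc_l\zeta^l$ that maps the closed unit disc into $\mathcal S$ and satisfies

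$$\operatorname{Re}[\omega g(\omega)]=\tfrac{\sqrt3}2\eta\kappa_+.\tag{4.5}$$

Let $g_0$ be the conformal map of the open unit disc onto $\mathcal S$ with $g_0(0)=1$ and $g_0'(0)>0$. Its Taylor coefficients are real, by the symmetry of $\mathcal S$ and the uniqueness of $g_0$. As $s\to-i\eta\bar\kappa$, we have $\operatorname{Re}(\omega s)\to\frac{\sqrt3}2\eta\bar\kappa$. Hence $\operatorname{Re}[\omega g_0(\zeta_0)]>\frac{\sqrt3}2\eta\kappa_+$ for a nonempty open set of points $\zeta_0$. Choose one with $\zeta_0/\omega$ not real.

As $\beta$ runs through $(-1,1)$, the number $(\omega-\beta)/(1-\beta\omega)$ runs through the open upper unit semicircle. So there are $\beta,\beta'\in(-1,1)$ such that

$$B(\zeta)=\beta'\zeta\,\frac{\zeta-\beta}{1-\beta\zeta}$$

satisfies $B(\omega)=\zeta_0$. The function $g_0\circ B$ is analytic in a neighborhood of the closed disc and maps the closed disc into a compact subset of $\mathcal S$. It has real coefficients and equals $1$ at $0$.

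A Taylor polynomial of high degree keeps these properties and satisfies (4.5) with $>$ in place of $=$. The constant $1\in\mathcal S$ satisfies (4.5) with $<$. Since $\mathcal S$ is convex, a convex combination of the two is the required $g$.

*Step 3: the matrix.* Choose $n>2N$ with $n\equiv1$. Put $a_l=a_{n-l}=c_l$ for $1\le l\le N$, and let the other $a_l$ vanish. The eigenvalues of $A$ are $\operatorname{Re}g(\zeta)>0$, where $\zeta^n=1$.

Let $\Pi$ be the cyclic down-shift matrix with its upper right entry replaced by $-1$. Then $K=\sum_{l=1}^Nc_l(\Pi^l-\Pi^{-l})$. Its eigenvalues are $i\operatorname{Im}g(\zeta)$, where $\zeta^n=-1$, so $\kappa<\bar\kappa$. Finally, $\omega^{n-l+1}=\overline{\omega^{l+1}}$ gives

$$S_2-S_0=\sum_{l=1}^{n-1}a_l\omega^{l+1}=\operatorname{Re}[\omega(g(\omega)-1)]=\frac12+\frac{\sqrt3}2\eta\kappa_+,$$

which is (4.4). □

**Remark 4.1** For linear problems satisfying (S), the worst-case threshold for $\kappa$ is therefore exactly $\kappa_+(\sigma)$ when $3\le\sigma\le7$. For every $\sigma>1$, it lies between $\kappa_-(\sigma)$ and $\kappa_+(\sigma)$. The ratio $\kappa_+/\kappa_-$ is at most $2/\sqrt3$ for $1<\sigma\le9$.

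**Corollary 4.1** *Let $A$ be symmetric positive definite, let $\Psi$ be constant, and suppose that*

$$\rho\big(D^{-1}(U-L)\big)\le3\sqrt3 .$$

*Then the AMGS method with $\Omega=\theta D$ is globally convergent for every $\theta>0$. The constant $3\sqrt3$ cannot be replaced by a larger one.*

*Proof* For $\theta\le1$, apply Theorem 3.3 with $a=0$. For $\theta>1$, we have $\sigma=\theta$ and $\kappa\le3\sqrt3/\theta$. This is at most $\kappa_-(\theta)$, because

$$4\theta^3-27(\theta-1)^2=(\theta-3)^2(4\theta-3)\ge0 .$$

So Theorem 4.2 applies. Since $3\kappa_+(3)=3\sqrt3$, Theorem 4.3 with $\alpha=1$ and $\theta=3$ gives sharpness. □

For comparison, every $H_+$-matrix satisfies $\rho(D^{-1}(U-L))\le\rho(D^{-1}(|L|+|U|))<1$.

## 5 Examples

The following examples concern the AMGS method and can be checked by hand.

**Example 5.1** Let $A\in R^{3\times3}$ have diagonal entries $1$ and off-diagonal entries $3/4$, and let $\Omega=I$. This is not an $H$-matrix. The first row of $GN_1$ is $(0,-3/8,-3/8)$, so $2\xi_1>1$, and (1.2) fails even for $\ell=0$.

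Here $\lambda=1/4$, $\eta=1$, $a=0$ and $b=3\sqrt3/4$. Theorem 3.3 gives global convergence for every $\ell$-Lipschitz $\Psi$ with

$$\ell<(\sqrt{13}-3)/4\approx0.151 .$$

**Example 5.2** Example 5.1 of Huang and Ma (2018) uses the five-point Laplacian on an $m\times m$ grid, $\Omega=3D=12I$ and $\Psi_i(z)=z_i/(1+z_i)$. Only nonnegative arguments occur, so we may write $\Psi_i(z)=z_i/(1+|z_i|)$. This is the gradient of a convex function, with least Lipschitz constant $1$.

Condition (1.2) forces $\ell<\lambda_{\min}(A)$. Indeed, for $0\le s\le\ell$, the matrix

$$I-2G(A-sI)=G(\Omega-M_1+2N_1+2sI)$$

has norm at most $\varrho<1$, so $A-sI$ is nonsingular. Since $\lambda_{\min}(A)=4-4\cos\frac\pi{m+1}$, condition (1.2) fails for all $m\ge4$.

On the other hand, $r=1/2$, $\eta=12$ and $\kappa\le1/3$. Theorem 4.1 thus applies on every grid. It covers all gradients of convex functions with $\ell\le18-3\sqrt{10}\approx8.51$, including those that couple the components.

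**Example 5.3** Let $n=22$, $\Omega=3I$, $\gamma=2$ and

$$A=(1-c)I+c\Big(\cos\frac{8\pi(i-j)}{11}\Big)_{i,j},\qquad c=\frac5{2+3\Sigma}\approx0.936,$$

where $\Sigma=\cos\frac{2\pi}{11}+\cos\frac{4\pi}{11}+\cos\frac{6\pi}{11}$. The cosine matrix is a Gram matrix, so $A$ is symmetric positive definite.

We have $2S_0+S_2=-c$ and $S_2=c(1+2\Sigma)$. Hence $S_2-S_0=5$, which is (4.4). For $\Psi=\frac{8+c}3\mathbf 1$, the solution of (1.1) is $z^*=0$. Nevertheless, the method has the periodic trajectory $x_i^k=1,0,-3$ for $i+k\equiv0,1,2\pmod3$.

## 6 Conclusions

We have replaced the Euclidean-norm condition of Huang and Ma by a strictly weaker criterion that applies to arbitrary splittings. For positive definite $A$ and $T$ and positive diagonal $W$, it gives the Lipschitz bound (3.4) when $\Omega\le W$. It gives skew-part bounds when $A$ is symmetric and $\Omega=\sigma W$ with $\sigma>1$.

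Worst-case sharpness is proved for (3.4) when $a\le b$, for the skew-part bound when $3\le\sigma\le7$, and for the constant $3\sqrt3$. We have not determined the exact thresholds in the remaining cases, and we do not claim that (4.3) is sharp in $\ell$. The linear rate is not explicit, and we make no comparison with (1.2) in other norms.
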